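\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}{\prec_{w\log}}
\newcommand{\gu}{\overline{g}}
\newcommand{\gl}{\underline{g}}

\title{Relations among Low Rank Subspace Recovery Models\\
with General Spectral Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for recovering subspaces from corrupted data express the denoised data by itself and penalize the singular values of the coefficients. Zhang, Lin, Zhang, and Gao proved that, when the penalty is the rank or the nuclear norm, Robust Low Rank Representation (R-LRR) and Robust Latent Low Rank Representation (R-LatLRR) reduce to Robust Principal Component Analysis (R-PCA). We determine exactly how far this reduction extends. For every monotone spectral regularizer that is continuous along rays, we give a necessary and sufficient condition for R-LatLRR to reduce to R-PCA. For a continuous concave penalty $\phi$, the reduction holds in all dimensions if and only if $\phi(t)\ge\phi(1)+\alpha\log t$ for some $\alpha$ and all $t>0$. Thus it holds for the Schatten-$p$ and logarithmic penalties, and fails in large dimensions for capped $\ell_1$, SCAD, and MCP. We also remove the requirement that self-expression be exact. With a penalized residual, we minimize over both coefficient matrices globally and in closed form for a class of non-convex penalties that includes Schatten-$p$ for all $0<p<1$. What remains is R-PCA with an explicit spectral penalty.
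\end{abstract}

\section{Introduction}
High dimensional data, such as face images and motion trajectories, often lie near a few low dimensional subspaces. When there is one subspace and the corruptions are sparse, Robust Principal Component Analysis (R-PCA) recovers it under well understood conditions \citep{Candes}. For several subspaces, one usually lets the samples represent each other. This idea underlies Low Rank Representation (LRR) \citep{LRR} and Latent LRR (LatLRR) \citep{LatLRR}, as well as their versions with a denoised dictionary, R-LRR \citep{Wei,Favaro,Vidal} and R-LatLRR \citep{RLatLRR}.

\citet{ZLZG} showed that the two robust models carry the same information as R-PCA. Whatever the noise regularizer, an optimal solution of any of the three yields optimal solutions of the others in closed form. Their theorems have two restrictions: the coefficients must be measured by the rank or the nuclear norm, and the self-expression must be exact. In practice many other rank surrogates are used \citep{Lu,KangArctan,KangGamma}, and the self-expression constraint is often replaced by a penalty \citep{Vidal,Peng}. We ask what becomes of the reduction in these settings.

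\subsection{Our Contributions}
We address both restrictions and keep the noise regularizer arbitrary.
\begin{itemize}
\item We characterize the monotone spectral regularizers, continuous along rays, for which R-LatLRR reduces to R-PCA. They may be non-convex, non-separable, or discontinuous like the rank. The characterization comes from computing the exact extremes of the representation cost over all matrices of a given rank. For continuous separable regularizers, validity in all dimensions becomes a test on scalar functions. When the condition fails, the reduction fails for every standard noise regularizer.
\item We extend the reduction to inexact self-expression. For concave, geometrically convex penalties, such as Schatten-$p$ with $p\le1$ and the logarithm, we find a global minimizer of the non-convex LatLRR problem with a penalized residual. Under Gaussian noise the whole robust model is then solved by one SVD and scalar minimizations.
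\end{itemize}

Section~\ref{sec:related} recalls the models and what is known about them. Section~\ref{sec:main} states the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:app} applies them to commonly used penalties.

\section{Related Work}\label{sec:related}

\subsection{Notations and Naming Conventions}
All matrices are real. Table~\ref{tab:notation} lists our notations.

\begin{table}[h]
\caption{Main notations.}\label{tab:notation}
\centering
\begin{tabular}{c|p{11.3cm}}
\hline
Notations & Meanings\\ \hline
$X$, $d$ & The $m\times n$ data matrix, and $d=\min\{m,n\}$.\\
$\sigma(B)$ & Singular values of $B$, in nonincreasing order.\\
$\phi[B]$ & $\sum_k\phi(\sigma_k(B))$, for a scalar function $\phi$.\\
$\sym B$ & $(B+B^T)/2$.\\
$\one$, $e_k$ & The all-one vector and the $k$th coordinate vector.\\
$x\le y$, $B\preceq C$ & The entrywise order and the semi-definite order.\\
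$w\wl x$ & For every $k$, the product of the $k$ largest entries of $w\ge0$ is at most that of $x\ge0$.\\
$w\prec_{\log}x$ & $w\wl x$, and the products of all entries agree.\\ \hline
\end{tabular}
\end{table}

A \emph{penalty} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and is continuous on $(0,\infty)$. The indicator of $t>0$ gives the rank, and $t^p$ gives the Schatten-$p$ penalty. A penalty is (strictly) \emph{geometrically convex} if $u\mapsto\phi(e^u)$ is (strictly) convex on $\R$. All convex penalties are geometrically convex, and so are the rank penalty, $t^p$ for $p>0$, and $\log(1+t/\gamma)$ for $\gamma>0$.

A \emph{noise regularizer} is any $f:\R^{m\times n}\to\R\cup\{+\infty\}$ that is not identically $+\infty$. It is \emph{standard} if it is finite, $f(0)=0$, and $\inf_{\|E\|_F\ge\epsilon}f(E)>0$ for every $\epsilon>0$. The $\ell_0$, $\ell_{2,0}$, $\ell_1$, $\ell_{2,1}$, and squared Frobenius norms are standard. The weight $\lambda$ is always positive.

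\subsection{R-PCA, R-LRR, and R-LatLRR}
Each of these models splits the data as $X=A+E$. Under this constraint, the original R-PCA, R-LRR, and R-LatLRR are, respectively,
\begin{align}
&\min\ \rank(A)+\lambda f(E),\label{eq:rpca}\\
&\min\ \rank(Z)+\lambda f(E),\quad\text{s.t. } A=AZ,\label{eq:rlrr}\\
&\min\ \rank(Z)+\rank(L)+\lambda f(E),\quad\text{s.t. } A=AZ+LA.\label{eq:rlat}
\end{align}
Their \emph{relaxed} versions use nuclear norms in place of ranks. Theorems 1--4 of \citet{ZLZG} say that \eqref{eq:rpca}, \eqref{eq:rlrr}, \eqref{eq:rlat}, and the relaxed versions of the last two all have the same optimal $E$, and they give $Z$ and $L$ in terms of the SVD of $X-E$. The proofs fix $E$ and use the noiseless solutions found by \citet{Wei} and \citet{ZLZ}. We take over this partial minimization, so our task is to analyze the inner problem in $Z$ and $L$.

\subsection{Other Regularizers and Inexact Self-Expression}
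For the one-sided constraint $A=AZ$, \citet{Yu} proved that $A^\dag A$ is optimal under every unitarily invariant norm. They also solved the penalized problem when both the loss and the regularizer are such norms. \citet{Favaro} and \citet{Vidal} solved the nuclear norm model with a squared Frobenius residual, and \citet{Peng} compared it with the Frobenius norm model. The most general result of this kind that we know is due to \citet{Deng}. It treats one unknown matrix and, in the weighted setting relevant here, assumes that the regularizer is monotone under weak majorization. This assumption excludes the rank, Schatten-$p$ with $p<1$, and the logarithmic penalty.

For the two-sided constraint $A=AZ+LA$, the results we know concern the rank and the nuclear norm \citep{ZLZ} and the Frobenius norm \citep{Song}. We are not aware of an earlier necessary condition for the reduction to R-PCA, or of a global solution to LatLRR with these non-convex rank surrogates.

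\section{Main Results -- Relations under General Regularizers}\label{sec:main}
Let $g(x,y)$ be a real function of nonincreasing nonnegative vectors $x\in\R^n$ and $y\in\R^m$. Shorter or unsorted arguments are understood to be sorted and padded with zeros. We call $g$ \emph{admissible} if it is nondecreasing in the entrywise order and $s\mapsto g(sx,sy)$ is continuous on $(0,\infty)$ for all $x,y$. We compare the generalized R-LatLRR,
\begin{equation}\label{eq:L}
\min_{Z,L,A,E}\ g(\sigma(Z),\sigma(L))+\lambda f(E),\quad\text{s.t. } X=A+E,\ \ A=AZ+LA,
\end{equation}
with R-PCA in which the rank has an arbitrary price $\rho:\{0,\dots,d\}\to\R$:
\begin{equation}\label{eq:P}
\min_{A,E}\ \rho(\rank A)+\lambda f(E),\quad\text{s.t. } X=A+E.
\end{equation}
We say that \eqref{eq:L} \emph{reduces to R-PCA} if, for some $\rho$, the two problems have the same set of optimal $E$ for all $X$, $\lambda$, and $f$. The key quantity is the representation cost
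\[
v(A)=\inf\{g(\sigma(Z),\sigma(L)) : A=AZ+LA\}.
\]

We describe $v$ through problems on vectors. For $0\le r\le d$, put
\begin{align}
\gu(r)&=\min_{w\in[0,1]^r}g(w,\one-w),\label{eq:gu}\\
g_0(r)&=\inf\{g(x,y): x,y\in[0,\infty)^r,\ w\in[0,1]^r,\ w\wl x,\ \one-w\wl y\}.\label{eq:g0}
\end{align}
The minimum in \eqref{eq:gu} exists because $g$ is lower semicontinuous. Indeed, for each $s<1$, all nonnegative pairs near $(x,y)$ dominate $(sx,sy)$.

Regularizers that jump when the rank changes require a refinement of \eqref{eq:g0}. For a positive nonincreasing vector $x$ of length $j+q$, define
\[
x^{[j]}_k=\max\{1,x_k\}\,\min\{1,x_{k+j}\},\qquad k=1,\dots,q.
\]
This vector is positive and nonincreasing, and $x^{[0]}=x$. Let $\mathcal P_r$ be the set of pairs $(x,y)$ of positive nonincreasing vectors, of lengths $j+q$ and $i+q$ for some integers $i,j,q\ge0$ with $i+j+q=r$, such that
\begin{equation}\label{eq:Pr}
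x_j\ge1,\quad y_i\ge1,\quad w\wl x^{[j]},\quad \one-w\wl y^{[i]}\quad\text{for some }w\in[0,1]^q.
\end{equation}
Conditions on $x_0$ or $y_0$ are void. Put $\gl(r)=\inf_{\mathcal P_r}g$.

\begin{theorem}[Extremes of the representation cost]\label{thm:range}
For every admissible $g$ and $0\le r\le d$,
\[
\max_{\rank A=r}v(A)=\gu(r),\qquad \inf_{\rank A=r}v(A)=\gl(r).
\]
Moreover $\gl(r)\ge g_0(r)$, with equality if $g$ is continuous.
\end{theorem}

\begin{theorem}[Connection between R-PCA and the generalized R-LatLRR]\label{thm:main}
Let $g$ be admissible. Then \eqref{eq:L} reduces to R-PCA if and only if
\begin{equation}\label{eq:crit}
\gl(r)=\gu(r)\qquad\text{for } r=1,\dots,d.
\end{equation}
More precisely, take $\rho=\gu$ in \eqref{eq:P}.
\begin{enumerate}
\item Assume \eqref{eq:crit}. Let $(A^*,E^*)$ solve \eqref{eq:P}, let $U\Sigma V^T$ be a skinny SVD of $A^*$, and let $w$ solve \eqref{eq:gu} with $r=\rank A^*$. Then $A^*$ and $E^*$, together with
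\begin{equation}\label{eq:closed}
Z^*=V\diag(w)V^T,\qquad L^*=U\diag(\one-w)U^T,
\end{equation}
solve \eqref{eq:L}. In the other direction, the pair $(A,E)$ in any solution of \eqref{eq:L} solves \eqref{eq:P}.
\item Assume that \eqref{eq:crit} fails. Then for every standard $f$ there are $X$ and $\lambda$ such that \eqref{eq:L} has a strictly smaller optimal value than \eqref{eq:P}, and no $E$ is optimal for both.
\end{enumerate}
\end{theorem}

Most regularizers in use are \emph{separable}, that is, of the form $\phi[Z]+\psi[L]$ with penalties $\phi,\psi$. These are admissible. Let $\hat\phi$ be the largest geometrically convex penalty below $\phi$. Thus $\hat\phi(0)=0$, and $\hat\phi(e^u)$ is the convex envelope of $\phi(e^u)$ on $\R$, which is nondecreasing because it is bounded near $-\infty$. Put
\[
c=\min_{0\le t\le1}\{\phi(t)+\psi(1-t)\},\qquad
\hat c=\min_{0\le t\le1}\{\hat\phi(t)+\hat\psi(1-t)\}.
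\]

\begin{theorem}[Connection for separable regularizers]\label{thm:sep}
For the regularizer $\phi[Z]+\psi[L]$ we have $\gu(r)=cr$, and the following hold.
\begin{enumerate}
\item $\hat c\,\rank(A)\le v(A)\le c\,\rank(A)$ for all $A$. If $\hat c=c$, then \eqref{eq:L} reduces to R-PCA for all $m,n$.
\item If $\phi$ and $\psi$ are continuous, then $\inf_{r\ge1}\gl(r)/r=\hat c$. So both constants are optimal, and the reduction holds for all $m,n$ only if $\hat c=c$.
\item If $\phi=\psi$ is continuous and concave, then $c=\phi(1)$ and
\begin{equation}\label{eq:mu}
\gl(r)=\mu_r:=\inf\Big\{\sum_{k=1}^r\phi(s_k): s_k>0,\ \prod_{k=1}^rs_k=1\Big\}.
\end{equation}
For given $m,n$, the reduction holds if and only if $\mu_d=d\phi(1)$. It holds for all $m,n$ if and only if there is $\alpha\ge0$ with
\begin{equation}\label{eq:test}
\phi(t)\ge\phi(1)+\alpha\log t\qquad\text{for all }t>0.
\end{equation}
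\end{enumerate}
\end{theorem}

Under strict geometric convexity we can list all the solutions.

\begin{theorem}[Complete solutions]\label{thm:all}
Let $\phi$ and $\psi$ be strictly geometrically convex penalties. Then $(Z,L,A,E)$ solves \eqref{eq:L} with the regularizer $\phi[Z]+\psi[L]$ if and only if $(A,E)$ solves \eqref{eq:P} with $\rho(r)=cr$ and
\[
Z=VWV^T,\qquad L=U(I-W)U^T.
\]
Here $U\Sigma V^T$ is a skinny SVD of $A$, and $W$ is any symmetric matrix that commutes with $\Sigma$ and whose eigenvalues are minimizers of $\phi(t)+\psi(1-t)$ on $[0,1]$.
\end{theorem}

\begin{remark}
The choice $\phi(t)=\psi(t)=t$ gives Theorem 4 of \citet{ZLZG}. For Schatten-$p$ with $0<p<1$, the matrices $W$ are the orthogonal projections commuting with $\Sigma$. For $p>1$, the only choice is $W=I/2$.
\end{remark}

R-LRR needs no condition. The constraint $A=AZ$ forces $V^TZV=I$, hence $\sigma(Z)\ge\sigma(VV^T)$, so $Z=VV^T$ is optimal for every monotone spectral regularizer. Combining this with Theorems~\ref{thm:main} and \ref{thm:sep} gives the following extension of Corollary 1 of \citet{ZLZG}.

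\begin{corollary}
Let $\phi,\psi$ be penalties with $\hat c=c>0$. The original R-PCA with weight $\lambda$, R-LRR with regularizer $\phi[Z]$ and weight $\phi(1)\lambda$, and R-LatLRR with regularizer $\phi[Z]+\psi[L]$ and weight $c\lambda$ have the same optimal $E$. A solution of any one gives solutions of the others in closed form.
\end{corollary}

We next replace the constraint $A=AZ+LA$ by a penalty $h$ on the residual. This gives the \emph{inexact} R-LatLRR:
\begin{equation}\label{eq:soft}
\min_{Z,L,A,E}\ \phi[Z]+\psi[L]+h[A-AZ-LA]+\lambda f(E),\quad\text{s.t. } X=A+E.
\end{equation}
For $a\ge0$ define
\begin{equation}\label{eq:theta}
\theta(a)=\min\{\phi(z)+\psi(l)+h(a(1-z-l)): z,l\ge0,\ z+l\le1\}.
\end{equation}

\begin{theorem}[Connection between R-PCA and the inexact R-LatLRR]\label{thm:soft}
Let $\phi,\psi,h$ be penalties that satisfy one of the following conditions.
\begin{itemize}
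\item[(a)] $\min\{\phi,\psi\}$ is concave and geometrically convex, and $h\not\equiv0$ is continuously differentiable on $[0,\infty)$ with $h'$ nondecreasing and concave.
\item[(b)] $\phi$, $\psi$, and $h$ are convex.
\end{itemize}
Then for every $A$, with skinny SVD $U\diag(a)V^T$,
\begin{equation}\label{eq:softvalue}
\min_{Z,L}\ \phi[Z]+\psi[L]+h[A-AZ-LA]=\theta[A].
\end{equation}
The minimum is attained at $Z=V\diag(z)V^T$ and $L=U\diag(l)U^T$, where $(z_k,l_k)$ solves \eqref{eq:theta} at $a_k$. Consequently, for every $f$, problem \eqref{eq:soft} has the same optimal pairs $(A,E)$ as
\begin{equation}\label{eq:Ptheta}
\min_{A,E}\ \theta[A]+\lambda f(E),\quad\text{s.t. }X=A+E.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:soft}
Case (b) follows by keeping diagonal entries, as in \citet{Yu} and \citet{Deng}. Case (a) is the substantial one, because a concave spectral penalty can increase when off-diagonal entries are deleted. It allows $h(t)=\tau t^\nu$ with $\tau>0$ and $1\le\nu\le2$, and the Huber function. If $\phi=\psi$ in case (a), one may take $l=0$, so the inexact R-LRR, in which $L=0$ is imposed, also reduces to \eqref{eq:Ptheta}.
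\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
We use the following classical facts. Unless another source is given, see \citet[Chapters II--IV]{Bhatia}.
\begin{itemize}
\item[(F1)] No singular value increases under multiplication by a contraction or restriction to a subspace. Also $\sigma_{k+l-1}(B+C)\le\sigma_k(B)+\sigma_l(C)$, and the $k$th largest eigenvalue of $\sym B$ is at most $\sigma_k(B)$.
\item[(F2)] The eigenvalues $\zeta$ of a square matrix $B$ satisfy $|\zeta|\prec_{\log}\sigma(B)$ \citep{Weyl}. If $w,z$ are positive and $w\prec_{\log}z$, then some real matrix has eigenvalues $w$ and singular values $z$ \citep{Horn,LiMathias}.
\item[(F3)] If $w,x$ are positive, $w\prec_{\log}x$, and $F$ is convex, then $\sum F(\log w_k)\le\sum F(\log x_k)$. If $w\wl x$ and $\phi$ is a geometrically convex penalty, then $\sum\phi(w_k)\le\sum\phi(x_k)$. (If $w$ has zeros, compare its positive entries with equally many of the largest entries of $x$.)
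\item[(F4)] For a concave penalty, $\phi[B+C]\le\phi[B]+\phi[C]$ \citep{Rotfeld}. (A jump at $0$ is handled by using $\min\{\phi(t),kt\}$ and letting $k\to\infty$.)
\item[(F5)] (Lidskii) Let $B,C\succeq0$ have eigenvalues $b_1\ge b_2\ge\cdots$ and $c_1\le c_2\le\cdots$. Then $(b_kc_k)_k\prec_{\log}\sigma(B^{1/2}CB^{1/2})$. In particular, $\sum b_kc_k\le\tr(BC)$.
\item[(F6)] (Pinching) For a convex penalty, $\phi[B]$ does not increase when the off-diagonal blocks of a partition of $B$ with square diagonal blocks are set to zero.
\end{itemize}

Throughout, for $A$ of rank $r$ with skinny SVD $U\Sigma V^T$, we write
\[
W=V^TZV,\qquad M=U^TLU.
\]
By (F1), $\sigma(W)\le\sigma(Z)$ and $\sigma(M)\le\sigma(L)$. If $A=AZ+LA$, then $\Sigma=\Sigma W+M\Sigma$, that is,
\begin{equation}\label{eq:similar}
M=\Sigma(I-W)\Sigma^{-1}.
\end{equation}
So if $W$ has eigenvalues $\zeta_k$, then $M$ has eigenvalues $1-\zeta_k$. The point $w_k$ of $[0,1]$ nearest to $\zeta_k$ in the complex plane satisfies
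\begin{equation}\label{eq:clip}
w_k\le|\zeta_k|,\qquad 1-w_k\le|1-\zeta_k|.
\end{equation}

\subsection{Connection between R-PCA and the Generalized R-LatLRR}
By \eqref{eq:similar}, a kernel of $M$ forces $W$ to fix a subspace. The next two lemmas adapt (F2) to this situation.

\begin{lemma}\label{lem:weyl}
Let a square matrix $W$ fix every vector of a $j$-dimensional subspace. Let $x$, of length $j+q$, list its positive singular values. Remove $j$ copies of $1$ from its list of eigenvalues, and let $\zeta$ consist of any $q$ of the remaining ones. Then $x_j\ge1$ and $|\zeta|\wl x^{[j]}$.
\end{lemma}
\begin{proof}
Restricting $W$ to the fixed subspace gives $x_j\ge1$. Choose any $k$ entries of $\zeta$. Triangularizing the map induced on the quotient by the fixed subspace, we find a complex invariant subspace of dimension $j+k$ that contains the fixed subspace and carries the eigenvalue $1$, $j$ times, and the chosen eigenvalues. Let $s_1\ge\dots\ge s_{j+k}$ be the singular values of the restriction of $W$ to it. Then $s_l\le x_l$. The restriction is isometric on a subspace of codimension $k$, so $s_l\le1$ for $l>k$ by the minimax principle. Hence the product of the chosen eigenvalues has modulus
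\[
\prod_{l=1}^{j+k}s_l\le\prod_{l=1}^kx_l\prod_{l=k+1}^{k+j}\min\{1,x_l\}
=\prod_{l=1}^k\max\{1,x_l\}\prod_{l=1}^{k+j}\min\{1,x_l\}
=\prod_{l=1}^kx_l^{[j]}.
\]
The last step uses $x_l\ge1$ for $l\le j$.
\end{proof}

\begin{lemma}\label{lem:horn}
Let $x$ be positive and nonincreasing, of length $j+q$, with $x_j\ge1$. Let $w$ be positive with $w\wl x^{[j]}$. Then there is a real matrix
$B=\left[\begin{smallmatrix}I_j&*\\0&B'\end{smallmatrix}\right]$ of order $j+q$
such that $B'$ has eigenvalues $w$ and $\sigma(B)\le x$.
\end{lemma}
\begin{proof}
If $q=0$, take $B=I_j$. Otherwise lower the last entry of $x^{[j]}$ to obtain a positive vector $z\le x^{[j]}$ with $w\prec_{\log}z$. By (F2) there is a matrix $B'=P\diag(z)Q^T$ with eigenvalues $w$, where $P,Q$ are orthogonal.

Let $p\ge j$ be the number of entries of $x$ that are at least $1$, and let $K=\{p-j+1,\dots,p\}$. For $k\le q$, the entry $x_k^{[j]}$ equals $x_k$ if $k\le p-j$, equals $x_kx_{k+j}$ if $k\in K$, and equals $x_{k+j}$ if $k>p$.

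Let $k\in K$ with $k\le q$. Then $\max\{1,z_k\}\le x_k$. By continuity we can choose $b_k$ so that the larger singular value of
$\left[\begin{smallmatrix}1&b_k\\0&z_k\end{smallmatrix}\right]$ is $x_k$. The smaller one is then $z_k/x_k\le x_{k+j}$. Let $C$ have rows indexed by $K$ and columns indexed by $1,\dots,q$, with $C_{kk}=b_k$ for these $k$ and zeros elsewhere. Put
\[
B=\begin{bmatrix}I_j&CQ^T\\0&B'\end{bmatrix}
=\begin{bmatrix}I_j&0\\0&P\end{bmatrix}
\begin{bmatrix}I_j&C\\0&\diag(z)\end{bmatrix}
\begin{bmatrix}I_j&0\\0&Q^T\end{bmatrix}.
\]
Up to a permutation, the middle factor is the direct sum of the $2\times2$ blocks above and of the following scalars: $z_k\le x_k$ for $k\le p-j$; $1\le x_k$ for $k\in K$ with $k>q$; and $z_k\le x_{k+j}$ for $p<k\le q$. Each entry of $x$ has been used as a bound exactly once, so $\sigma(B)\le x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
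For $r=0$ all the quantities equal $g(0,0)$, so let $r\ge1$.

\emph{The maximum.} The pair \eqref{eq:closed} is feasible for any $A$ of rank $r$, so $v(A)\le\gu(r)$. Suppose that $\Sigma=I$. Then every feasible pair has $W+M=I$, and (F1) gives $\sigma_k(W)+\sigma_{r+1-k}(M)\ge1$. The numbers $w_k=\min\{1,\sigma_k(W)\}$ thus satisfy $w_k\le\sigma_k(W)$ and $1-w_k\le\sigma_{r+1-k}(M)$. By monotonicity, $v(A)\ge\gu(r)$ for such $A$.

\emph{The lower bounds.} Let $A=AZ+LA$ with $\rank A=r$. Applying (F2) and \eqref{eq:clip} to all $r$ eigenvalues gives $w\wl\sigma(W)$ and $\one-w\wl\sigma(M)$. Hence $v(A)\ge g_0(r)$.

Next let $i=\dim\ker W$, $j=\dim\ker(I-W)$, and $q=r-i-j\ge0$. By \eqref{eq:similar}, $\dim\ker M=j$ and $\dim\ker(I-M)=i$. So the lists $x$ and $y$ of positive singular values of $W$ and $M$ have lengths $j+q$ and $i+q$. Let $\zeta$ list the eigenvalues of $W$ that remain after removing $j$ ones and $i$ zeros. Lemma~\ref{lem:weyl}, applied to $W$ and to $M$, gives
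\[
x_j\ge1,\qquad y_i\ge1,\qquad|\zeta|\wl x^{[j]},\qquad|\one-\zeta|\wl y^{[i]}.
\]
By \eqref{eq:clip}, $(x,y)\in\mathcal P_r$. Hence $v(A)\ge\gl(r)$.

\emph{Sharpness.} Let $(x,y)\in\mathcal P_r$, with $i,j,q,w$ as in \eqref{eq:Pr}, and let $s>1$. Every entry of $(sx)^{[j]}$ is strictly larger than the corresponding entry of $x^{[j]}$: the first factor grows strictly if $x_k\ge1$, and the second does if $x_k<1$. The same holds for $y$. So after a small perturbation of $w$, its entries are distinct and lie in $(0,1)$, and \eqref{eq:Pr} holds for $(sx,sy)$.

Let $B$ and $\tilde B$ be the matrices that Lemma~\ref{lem:horn} provides for $(sx,j,w)$ and $(sy,i,\one-w)$. The $r\times r$ matrices $W_0=B\oplus0_i$ and $M_0=\tilde B\oplus0_j$ are diagonalizable over $\R$, because the eigenvalues $0$ and $1$ have full eigenspaces and the others are real and simple. Moreover, $M_0$ and $I-W_0$ have the same eigenvalues. So there is an invertible $A_0$ with $M_0A_0=A_0(I-W_0)$, that is,
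\[
A_0=A_0W_0+M_0A_0.
\]
Padding these matrices with zeros gives an $m\times n$ matrix $A$ of rank $r$ with $v(A)\le g(sx,sy)$. Letting $s\downarrow1$ proves $\inf_{\rank A=r}v(A)=\gl(r)$. In particular, $\gl(r)\ge g_0(r)$.

Finally, if sorted vectors $x,y$ are feasible in \eqref{eq:g0}, then $(x+\epsilon\one,y+\epsilon\one)\in\mathcal P_r$ for every $\epsilon>0$, with $i=j=0$. For continuous $g$ this gives $\gl(r)\le g_0(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:crit}. By Theorem~\ref{thm:range}, $v(A)=\gu(\rank A)$ for every $A$, and \eqref{eq:closed} attains this value. Minimizing \eqref{eq:L} over $Z,L$ with $E$ fixed therefore leaves exactly \eqref{eq:P}. This proves part 1 and the reduction.

Now let $r\ge1$ be the least rank at which \eqref{eq:crit} fails. By Theorem~\ref{thm:range} there are $A_0,A_1$ of rank $r$ with $v(A_0)<v(A_1)=\gu(r)$. Take $X=0$, and let $f$ be $0$ at $-A_0$ and $-A_1$ and $+\infty$ elsewhere. Then $E=-A_1$ is optimal for \eqref{eq:P}, whatever $\rho$ is, but is not optimal for \eqref{eq:L}. So there is no reduction.

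For part 2, let $f$ be standard and take $X=A_0$. For $k<r$, the number $\eta_k=\inf_{\rank A=k}f(X-A)$ is finite, and it is positive because $\|X-A\|_F\ge\sigma_r(X)$. Hence
\[
\beta(\lambda)=\min_{k<r}\{\gu(k)+\lambda\eta_k\}
\]
is continuous and tends to $\infty$ with $\lambda$. Also $\beta(0)=g(0,0)\le v(X)$. Choose $\lambda>0$ with $v(X)<\beta(\lambda)<\gu(r)$.

Deleting an entry of $w$ in \eqref{eq:gu} shows that $\gu$ is nondecreasing. Since $f\ge0$, problem \eqref{eq:P} has optimal value $\beta(\lambda)$, and any optimal $A$ has rank less than $r$. For such $A$ we have $v(A)=\gu(\rank A)$ by the choice of $r$. So $E=X-A$ costs at least $\beta(\lambda)$ in \eqref{eq:L}, whereas the infimal cost of $E=0$ is $v(X)<\beta(\lambda)$.
\end{proof}

\subsection{Connection for Separable Regularizers}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Problem \eqref{eq:gu} separates, so $\gu(r)=cr$. For $x,y,w$ as in \eqref{eq:g0}, (F3) gives
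\[
\sum_k\big(\phi(x_k)+\psi(y_k)\big)\ge\sum_k\big(\hat\phi(x_k)+\hat\psi(y_k)\big)
\ge\sum_k\big(\hat\phi(w_k)+\hat\psi(1-w_k)\big)\ge\hat c\,r.
\]
Part 1 now follows from Theorems~\ref{thm:range} and \ref{thm:main}.

For part 2, let $t$ attain $\hat c$ and let $\epsilon>0$. We claim that there is a finite list of nonnegative numbers whose geometric mean is at least $t$ and on which the average of $\phi$ is at most $\hat\phi(t)+\epsilon$. For $t=0$, take the list $(0)$. For $t>0$, the value $\hat\phi(t)$ is the infimum of $\sum p_k\phi(s_k)$ over finite convex combinations with $\sum p_k\log s_k=\log t$. Take a nearly optimal combination, make the weights rational by moving a little weight to the largest $s_k$, and repeat each $s_k$ in proportion to its weight. This proves the claim.

Choose such a list also for $\psi$ at $1-t$, and repeat both lists up to a common length $r$. The resulting vectors satisfy $t\one\wl x$ and $(1-t)\one\wl y$, since the geometric mean of the $k$ largest entries is at least that of all entries. Hence $\gl(r)=g_0(r)\le r(\hat c+2\epsilon)$. With part 1 and Theorem~\ref{thm:main}, this proves part 2.

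For part 3, concavity gives $\phi(t)\ge t\phi(1)$ on $[0,1]$, so $c=\phi(1)$. Taking $w=\one$ and $y=0$ in \eqref{eq:g0} gives $\gl(r)\le\mu_r$. For the reverse inequality, let $A=AZ+LA$. Since $\sym(\Sigma M^T)=\sym(M\Sigma)$, we have $\Sigma(W+M^T)=\Sigma+J$ with $J$ skew-symmetric. A real skew-symmetric matrix has purely imaginary eigenvalues, and the nonzero ones come in conjugate pairs. So
\[
\det(W+M^T)=\det(I+\Sigma^{-1/2}J\Sigma^{-1/2})\ge1.
\]
By (F4) and monotonicity, $\phi[Z]+\phi[L]\ge\phi[W+M^T]\ge\mu_r$. This proves \eqref{eq:mu}.

Appending ones shows $\mu_d\le\mu_r+(d-r)\phi(1)$, and always $\mu_r\le r\phi(1)$. So \eqref{eq:crit} is equivalent to $\mu_d=d\phi(1)$. If \eqref{eq:test} holds, summing it over $s_1,\dots,s_r$ gives $\mu_r=r\phi(1)$ for all $r$. Conversely, if the reduction holds for all $m,n$, then $\phi(1)=\hat c\le\hat\phi(1)\le\phi(1)$ by part 2. A supporting line of the nondecreasing convex function $\hat\phi(e^u)$ at $u=0$ now gives \eqref{eq:test}.
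\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Here $\hat c=c$, so $v(A)=cr$ with $r=\rank A$. It remains to find the pairs that attain $v(A)$. The listed pairs are feasible and cost $cr$. Conversely, for an optimal pair, (F2), (F3), and \eqref{eq:clip} give
\begin{align*}
cr=\phi[Z]+\psi[L]\ge\phi[W]+\psi[M]&\ge\sum_k\big(\phi(|\zeta_k|)+\psi(|1-\zeta_k|)\big)\\
&\ge\sum_k\big(\phi(w_k)+\psi(1-w_k)\big)\ge cr.
\end{align*}
So equality holds throughout, and in the first three inequalities it holds separately for $\phi$ and $\psi$.

Both penalties are strictly increasing. The first inequality therefore forces $\|Z\|_F=\|W\|_F$ and $\|L\|_F=\|M\|_F$, that is, $Z=VWV^T$ and $L=UMU^T$. The third forces $|\zeta_k|+|1-\zeta_k|=1$, so $\zeta_k=w_k\in[0,1]$. The fourth shows that each $\zeta_k$ minimizes $\phi(t)+\psi(1-t)$.

For the second, let $\zeta_1\ge\dots\ge\zeta_p$ be the positive eigenvalues of $W$. Put $F(u)=\phi(e^u)$, $u_k=\log\zeta_k$, and $u_k'=\log\sigma_k(W)$ for $k\le p$. Convexity, followed by summation by parts and (F2), gives
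\[
\sum_{k\le p}\big(F(u_k')-F(u_k)\big)\ge\sum_{k\le p}F'_+(u_k)(u_k'-u_k)\ge0,
\]
and the first step is strict unless $u'=u$. Thus $\phi[W]=\sum\phi(\zeta_k)$ forces $\sigma_k(W)=\zeta_k$ for $k\le p$ and $\sigma_k(W)=0$ for $k>p$. Then $\|W\|_F^2=\sum\zeta_k^2$, so the Schur form of $W$ is diagonal. As its eigenvalues are real, $W$ is symmetric. The same argument shows that $M$ is symmetric. Transposing \eqref{eq:similar} now shows that $W$ commutes with $\Sigma^2$, hence with $\Sigma$. Therefore $M=I-W$.
\end{proof}

\subsection{Connection between R-PCA and the Inexact R-LatLRR}
With a residual, \eqref{eq:similar} no longer holds and the eigenvalue argument is unavailable. Instead we merge the two unknowns into $W+M^T$ and keep only the symmetric part of the residual. In this subsection $\chi$ is a concave, geometrically convex penalty, and $h$ is as in case (a) of Theorem~\ref{thm:soft} until case (b) is treated at the end.

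For $\Sigma=\diag(a)\succ0$, call a pair of square matrices $(N,R)$ a \emph{cover} of $\Sigma$ if
\[
R\succeq0,\qquad \sym N+R\succeq\Sigma.
\]
Its \emph{cost} is $\chi[\Sigma^{-1}N]+h[R]$. Let $\Gamma(a)$ be the infimum of the costs of all covers. The first lemma will remove the skew-symmetric part of $N$. It is the only step that uses the geometric convexity of $\chi$. Its linearization of $\chi$ is the one behind reweighted nuclear norm methods \citep{Lu}.

\begin{lemma}\label{lem:accretive}
If $\Sigma,S\succ0$ and $\sym N\succeq S$, then $\chi[\Sigma^{-1}N]\ge\chi[\Sigma^{-1/2}S\Sigma^{-1/2}]$.
\end{lemma}
\begin{proof}
For $\delta>0$ let $\omega(\delta)=\sup_{t>0}\{\chi(t)-\delta t\}\in[0,\infty]$. Substituting $t=e^{s-u}$ gives
\[
\omega(e^u)=\sup_{s\in\R}\{\chi(e^{s-u})-e^s\}.
\]
This is a supremum of convex functions of $u$, so it is convex.

Since $\sym N\succ0$, the matrix $G=\Sigma^{-1}N$ is invertible. Let $G=P\diag(x)Q^T$ be an SVD. Let $p_k\ge0$ be a supergradient of $\chi$ at $x_k>0$, and put $\delta_k=p_k+\epsilon$ with $\epsilon>0$. Then $\omega(\delta_k)\le\chi(x_k)-p_kx_k$, and so
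\begin{equation}\label{eq:lin}
\sum_k\big(\delta_kx_k+\omega(\delta_k)\big)\le\chi[G]+\epsilon\|G\|_*.
\end{equation}
Define the positive definite matrices
\[
D=P\diag(\delta)P^T,\quad Y=(\Sigma^{-1}D^2\Sigma^{-1})^{1/2},\quad
\Pi=\Sigma^{1/2}Y\Sigma^{1/2},\quad T=\Sigma^{-1/2}S\Sigma^{-1/2}.
\]
Since $(Y\Sigma)^T(Y\Sigma)=D^2$, we have $Y\Sigma=OD$ with $O$ orthogonal. The matrix $\Pi$ is similar to $Y\Sigma$, so its eigenvalues $\pi_1\le\pi_2\le\cdots$ satisfy $\pi\prec_{\log}\delta$ by (F2). They lie between the smallest and the largest $\delta_k$, where $\omega$ is finite. By (F3), $\sum\omega(\pi_k)\le\sum\omega(\delta_k)$.

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $T$. By (F5) and $\sym N\succeq S$,
\[
\sum_k\pi_kt_k\le\tr(\Pi T)=\tr(YS)\le\tr(YN)=\tr(ODG)\le\|DG\|_*=\sum_k\delta_kx_k.
\]
Combining these two bounds with \eqref{eq:lin}, we get
\[
\chi[T]\le\sum_k\big(\pi_kt_k+\omega(\pi_k)\big)\le\chi[G]+\epsilon\|G\|_*.
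\]
Now let $\epsilon\downarrow0$.
\end{proof}

We want to apply Lemma~\ref{lem:accretive} with $S=\Sigma-R$, but this matrix need not be positive definite when some $a_k$ are small. The second lemma lets us enlarge those entries.

\begin{lemma}\label{lem:raise}
The function $\Gamma(a)-\sum_kh(a_k)$ is nonincreasing in each $a_k$.
\end{lemma}
\begin{proof}
Fix $k$ and a cover $(N,R)$ of $\Sigma$. We may assume that $R_{kk}\le a_k$. Otherwise put $P=I-e_ke_k^T$ and pass to $(PNP,\ PRP+a_ke_ke_k^T)$. As $P$ commutes with $\Sigma$, this is again a cover, and its cost is no larger by (F1) and (F6).

For $s\ge0$ put $\Sigma_s=\Sigma+se_ke_k^T$ and $R_s=R+se_ke_k^T$. Then $(N,R_s)$ covers $\Sigma_s$. Since $\Sigma_s^{-1}\Sigma$ is a contraction, $\chi[\Sigma_s^{-1}N]\le\chi[\Sigma^{-1}N]$. Jensen's inequality for the concave function $h'$, applied in an eigenbasis of $R_s$, gives
\[
\frac{d}{ds}\,h[R_s]=e_k^Th'(R_s)e_k\le h'(R_{kk}+s)\le h'(a_k+s).
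\]
Hence $h[R_s]-h[R]\le h(a_k+s)-h(a_k)$. Taking the infimum over covers gives $\Gamma(a+se_k)\le\Gamma(a)+h(a_k+s)-h(a_k)$.
\end{proof}

\begin{proposition}\label{prop:cover}
For $b\ge0$ let $\vartheta(b)=\min_{0\le t\le1}\{\chi(t)+h(b(1-t))\}$. Then $\Gamma(a)\ge\sum_k\vartheta(a_k)$ for every positive vector $a$.
\end{proposition}
\begin{proof}
We may assume $a_1\ge a_2\ge\cdots$. Put
\[
\kappa(b)=h(b)-\vartheta(b)=\max_{0\le t\le1}\{h(b)-h(b-bt)-\chi(t)\}.
\]
The function $\kappa$ is continuous, because $h$ is uniformly continuous on bounded intervals. It is nondecreasing, because $h'(b)\ge(1-t)h'(b-bt)$. Also $\kappa(0)=0$ and $\kappa(b)\ge h(b)-\chi(1)\to\infty$. So there is $b_*\ge0$ such that $\kappa$ vanishes on $[0,b_*]$ and is positive beyond $b_*$.

\emph{Step 1: the case where all $a_k\ge b$ for some $b>b_*$.} Let $(N,R)$ be any cover with cost less than $\Gamma(a)+\kappa(b)$. We claim that $R\prec bI$. If not, $R$ has a unit eigenvector $u$ with eigenvalue $\eta\ge b$. Let $t$ attain $\kappa(b)$. Then
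\[
(N+bt\,uu^T,\ R-bt\,uu^T)
\]
is a cover. The matrix $bt\,\Sigma^{-1}uu^T$ has rank at most one and norm at most $t$, so by (F4) the first term of the cost grows by at most $\chi(t)$. The second term drops by $h(\eta)-h(\eta-bt)$, which is at least $h(b)-h(b-bt)$ by convexity. So the cost drops by at least $\kappa(b)$ and falls below $\Gamma(a)$. This contradiction proves the claim.

It follows that $S=\Sigma-R\succ0$, and $\sym N\succeq S$. The matrix $T=\Sigma^{-1/2}S\Sigma^{-1/2}$ satisfies $0\prec T\preceq I$. Let $t_1\ge t_2\ge\cdots$ be its eigenvalues. Lemma~\ref{lem:accretive} gives $\chi[\Sigma^{-1}N]\ge\sum\chi(t_k)$. Since $R=\Sigma^{1/2}(I-T)\Sigma^{1/2}$, (F5) and (F3) give $h[R]\ge\sum h(a_k(1-t_k))$. So the cost of $(N,R)$ is at least $\sum\vartheta(a_k)$. This cost can be arbitrarily close to $\Gamma(a)$, which proves the bound in this case.

\emph{Step 2: the general case.} For $b>b_*$ put $a_k'=\max\{a_k,b\}$. Lemma~\ref{lem:raise} and Step 1 give
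\[
\Gamma(a)-\sum_kh(a_k)\ge\Gamma(a')-\sum_kh(a_k')\ge-\sum_k\kappa(a_k').
\]
As $b\downarrow b_*$, $\kappa(a_k')$ tends to $\kappa(\max\{a_k,b_*\})=\kappa(a_k)$. Hence $\Gamma(a)\ge\sum_k\vartheta(a_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
The stated pair $(Z,L)$ has objective value $\theta[A]$, so only the lower bound in \eqref{eq:softvalue} needs proof. It is trivial for $A=0$. Let $A\ne0$, let $Z,L$ be arbitrary, and put
\[
R_0=U^T(A-AZ-LA)V=\Sigma-\Sigma W-M\Sigma.
\]
By (F1), it suffices to show that $\phi[W]+\psi[M]+h[R_0]\ge\theta[A]$.

In case (a), take $\chi=\min\{\phi,\psi\}$. Let $N=\Sigma(W+M^T)$, and let $R$ be the positive semi-definite part of $\sym R_0$. Then $\sym N=\Sigma-\sym R_0$, so $(N,R)$ covers $\Sigma$. By (F1), $h[R]\le h[R_0]$. By (F4),
\[
\chi[\Sigma^{-1}N]\le\chi[W]+\chi[M]\le\phi[W]+\psi[M].
\]
Proposition~\ref{prop:cover} therefore gives the lower bound $\sum\vartheta(a_k)$. Trying $(z,l)=(t,0)$ and $(0,t)$ in \eqref{eq:theta} shows that $\vartheta\ge\theta$, which finishes this case.

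In case (b), put $z_k=W_{kk}$ and $l_k=M_{kk}$. By (F6),
\[
\phi[W]+\psi[M]+h[R_0]\ge\sum_k\big(\phi(|z_k|)+\psi(|l_k|)+h(a_k|1-z_k-l_k|)\big).
\]
Replace $z_k,l_k$ by their absolute values, and divide both by their sum if it exceeds $1$. The resulting pair is feasible in \eqref{eq:theta}, and none of the three terms is larger than at the start. So the sum is at least $\theta[A]$.

The last assertion follows by minimizing \eqref{eq:soft} over $Z,L$ with $E$ fixed.
\end{proof}

\section{Applications of the Theoretical Analysis}\label{sec:app}

\subsection{Regularizers That Reduce to R-PCA}
Suppose that an admissible $g$ is nondecreasing in each argument with respect to $\wl$. Then $g_0\ge\gu$, so \eqref{eq:crit} holds. This covers all unitarily invariant norms, the rank, Schatten-$p$ for all $p>0$, the penalties $\log(1+t/\gamma)$ and $\log(1+t^2)$, and their nonnegative combinations, chosen independently for $Z$ and $L$. For all of these, the two step method of \citet{Wei} and \citet{ZLZG} is exact: solve \eqref{eq:P}, then apply \eqref{eq:closed}.

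Such monotonicity is not necessary. The concave penalty $\min\{t,1+t/2\}$ is not geometrically convex, because of its kink at $t=2$. Yet it satisfies \eqref{eq:test} with $\alpha=1$.

\subsection{Regularizers That Do Not Reduce to R-PCA}
Let $\phi=\psi$ be continuous, concave, bounded, and not identically zero. Sending all but one $s_k$ to zero in \eqref{eq:mu} gives $\mu_r\le\sup\phi$ for every $r$. So there are matrices of arbitrarily large rank with bounded representation cost, and the reduction fails as soon as $d>\sup\phi/\phi(1)$. This applies to the capped $\ell_1$, SCAD, MCP, ETP, Geman, and Laplace penalties listed by \citet{Lu}, and to the arctangent penalty of \citet{KangArctan}.

For a concrete instance, take $\phi(t)=\min\{t,1\}$, $f=\|\cdot\|_{\ell_1}$, $\lambda=3/4$, and
\[
X=\begin{bmatrix}16&0\\0&1\end{bmatrix},\qquad
Z=\begin{bmatrix}1&0\\4&1\end{bmatrix},\qquad
L=\begin{bmatrix}0&0\\-1/4&0\end{bmatrix}.
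\]
In R-PCA the best costs at ranks $0,1,2$ are $51/4$, $7/4$, and $2$, so every solution has rank one. In R-LatLRR any $A$ of rank one also costs at least $7/4$, as $\mu_1=1$. However, $X=XZ+LX$, and $\sigma_2(Z)\le1/4$ because $\det Z=1$ and $\sigma_1(Z)\ge4$. So $E=0$ costs at most $1+1/4+1/4=3/2$.

The critical dimension can sometimes be found exactly. For the penalty $\phi(t)=(1+\gamma)t/(\gamma+t)$ of \citet{KangGamma}, \emph{the reduction holds if and only if $d\le1+\gamma$}. Failure for $d>1+\gamma$ was shown above. Let $d\le1+\gamma$, $\prod_{k=1}^d s_k=1$, and $s=\sum s_k\ge d$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give
\[
\sum_k\frac{s_k}{\gamma+s_k}\ge\frac{(\sum_k\sqrt{s_k})^2}{s+d\gamma}
\ge\frac{s+d(d-1)}{s+d\gamma}\ge\frac{d}{1+\gamma},
\]
where the last step holds because the preceding fraction is nondecreasing in $s$. So $\mu_d=d\phi(1)$.

The same obstruction shows that concavity alone does not suffice in Theorem~\ref{thm:soft}(a). If a continuous concave $\phi=\psi$ violates \eqref{eq:test}, some $A$ has $v(A)<\phi(1)\rank A$. As $s\to\infty$ we have $v(sA)=v(A)$, while $\theta[sA]\to\phi(1)\rank A$. So \eqref{eq:softvalue} fails at $sA$ for large $s$.

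\begin{remark}
The exact model has a simple repair. If $Z$ and $L$ are required to be symmetric, the singular values of $W$ and $M$ are $|\zeta_k|$ and $|1-\zeta_k|$. By \eqref{eq:clip} the cost is then at least $\gu(r)$. Since \eqref{eq:closed} is symmetric, the constrained model reduces to R-PCA for every admissible $g$.
\end{remark}

\subsection{Global Solutions of Inexact Models}
Let $\phi=\psi$ be concave and geometrically convex, for example $t^p$ with $0<p\le1$.

\paragraph{Dense Gaussian noises.}
Take $h(t)=\tau t^2$ and $f(E)=\|E\|_F^2$, and let $U\diag(s)V^T$ be an SVD of $X$ with $s\in\R^d$. Mirsky's inequality $\|X-A\|_F^2\ge\sum_k(s_k-\sigma_k(A))^2$ separates \eqref{eq:Ptheta} into scalar problems. Minimizing first over the singular values of $A$ gives
\[
t_k\in\arg\min_{0\le t\le1}\Big\{\phi(t)+\frac{\lambda\tau(1-t)^2}{\lambda+\tau(1-t)^2}\,s_k^2\Big\},
\qquad a_k=\frac{\lambda s_k}{\lambda+\tau(1-t_k)^2}.
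\]
Then $A=U\diag(a)V^T$, $E=X-A$, $Z=V\diag(t)V^T$, and $L=0$ form a global solution of the non-convex problem \eqref{eq:soft}. This extends the thresholding solution of \citet{Favaro} and \citet{Vidal} to non-convex penalties and to the latent model.

\paragraph{The relaxed R-PCA.}
The convex relaxed R-PCA is not among the equivalent models in the theorems of \citet{ZLZG}. Theorem~\ref{thm:soft} brings it into the same family. For $h(t)=\tau t$, concavity gives $\theta(a)=\min\{\phi(1),\tau a\}$. Suppose that $f\ge0$ and $\lambda f(X)<\phi(1)$. Both $\theta[A]+\lambda f(X-A)$ and $\tau\|A\|_*+\lambda f(X-A)$ are less than $\phi(1)$ at $A=0$. Both are at least $\phi(1)$ when $\tau\sigma_1(A)\ge\phi(1)$, and they agree otherwise. So \eqref{eq:soft} has the same optimal pairs $(A,E)$ as the relaxed R-PCA with weight $\lambda/\tau$. With $f=\|\cdot\|_{\ell_1}$ and $\lambda/\tau=1/\sqrt{\max\{m,n\}}$, it thus inherits the recovery guarantee of \citet{Candes}.

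\section*{Conclusion and Future Work}
We have characterized the admissible spectral regularizers under which R-LatLRR reduces to R-PCA. For a continuous concave penalty, the answer in all dimensions depends only on whether a logarithm supports it from below at $t=1$. We have also carried the reduction over to inexact self-expression for a class of non-convex penalties. These results transfer global solutions between models; they do not make R-PCA itself easier to solve.

Two questions remain open. Our conditions for the inexact model are sufficient, and we do not know the exact class of penalties and losses for which \eqref{eq:softvalue} holds. Also, when the reduction fails, Theorem~\ref{thm:range} gives the extremes of $v(A)$ at each rank, but not its value as a function of $\sigma(A)$.

\end{document}
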